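\documentclass[conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nb}{\bar{\mathcal{N}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xo}{\tilde{\mathcal{X}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf A Short Convergence Proof for Distributed Resource Reallocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networks that share limited resources, an allocation algorithm should respect the constraints at every iteration. The distributed resource reallocation algorithm of Wu, Magn\'usson, and Johansson does so, and with probability one its cost comes arbitrarily close to the optimum when its barrier parameter is small. We give a short, self-contained proof of this theorem. One explicit formula writes the vector from the current iterate to an optimum as a sum of moves, one available to each node. By convexity, some node can then reduce the cost by a constant times the squared optimality gap, and convergence follows by summation. The proof needs no multipliers, value functions, or martingale convergence theorem. It also gives an $O(1/k)$ rate in expectation.
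\end{abstract}

\section{Introduction}

This paper simplifies the convergence analysis of the distributed resource reallocation algorithm (DRRA) of Wu, Magn\'usson, and Johansson \cite{Wu21}. In DRRA, randomly selected nodes pool resources with their neighbors and divide the pool optimally. The main theorem of \cite{Wu21} asserts feasibility of all iterates and almost sure convergence of the cost. Its proof takes thirteen lemmas, three of which are proved in a separate reference. It reformulates the problem through value functions, shows by duality that these are differentiable, matches multipliers across the graph, establishes continuity of a second family of value functions, and ends with the supermartingale convergence theorem and a subsequence argument.

We know of no other proof of this theorem, but related methods have been analysed in \cite{Wu22,Necoara15,Reddi14,Jiang25}. The closest work is \cite{Wu22}, which obtains rates for a different, deterministic method. Its Lemma~1 shows that, under the rank and connectivity conditions used here, each vector in the null space of the coupling matrix is a sum of null vectors supported on neighborhoods. Coupling inequalities are converted there into local constraints with their own barriers, whereas DRRA lets them become active. The random coordinate methods in \cite{Necoara15,Reddi14} are analysed for equality coupling and Lipschitz gradients. The framework in \cite{Jiang25} covers constrained problems, but takes a suitable decomposition into local moves as a hypothesis.

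Proving descent by splitting the direction to an optimum is a standard idea in subspace correction \cite{Tai02,Jiang25}, and we borrow it. Our contribution is \emph{a closed-form splitting that accounts for the unused resources of each node, and therefore treats equality and inequality coupling at once}. It can be seen as an extension of \cite[Lemma~1]{Wu22} to inequalities, and it replaces the entire value function analysis of \cite{Wu21}. No result from these papers is used in the proof.

Sections \ref{sec:problem} and \ref{sec:algorithm} recall the problem and the algorithm. Section \ref{sec:analysis} states the theorem and derives it from three lemmas, and Section \ref{sec:conclusion} summarizes. The lemmas are proved in the appendix.

\subsection*{Notation}

A resource vector $u\in\R^m$ has an inequality part $u^{\text{in}}$ and an equality part $u^{\text{eq}}$, either of which may be absent. We write $u\preceq v$ if $u^{\text{in}}\le v^{\text{in}}$ and $u^{\text{eq}}=v^{\text{eq}}$. Such relations can be chained, added, and multiplied by non-negative scalars. Bold letters stack one block per node, as in $\x=(x_1,\ldots,x_n)$. The indicator of an event is written $\mathbf{1}\{\cdot\}$.

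\section{Problem Formulation and Transformation}\label{sec:problem}

This section recalls the setting of \cite{Wu21}.

\subsection{Problem Formulation}

The nodes $\V=\{1,\ldots,n\}$ form a connected undirected graph. Node $i$ has neighbor set $\N_i$, and $\Nb_i=\N_i\cup\{i\}$. Given $A_i\in\R^{m\times d_i}$ and $b\in\R^m$, the problem is
\begin{equation}\label{eq:prob}
\begin{aligned}
\underset{x_i\in\X_i,\ i\in\V}{\operatorname{minimize}}\quad & f(\x):=\sum_{i\in\V}f_i(x_i)\\
\operatorname{subject~to}\quad & A\x:=\sum_{i\in\V}A_ix_i\preceq b,
\end{aligned}
\end{equation}
where $\X_i=\{x\in\R^{d_i}: g_i^j(x)\le 0,\ j=1,\ldots,p_i\}$. Its optimal value is $f^\star$. Let $\Xo_i$ be the open set on which all the $g_i^j$ are negative, and let $\Xo=\Xo_1\times\cdots\times\Xo_n$.

\begin{assumption}\label{asm:prob}
The data satisfy four conditions.
\begin{enumerate}[(a)]
\item The functions $f_i$ and $g_i^j$ are convex and $C^2$, on $\X_i$ and $\R^{d_i}$ respectively.
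\item The set $\D=\{\x\in\Xo: A\x\preceq b\}$ is non-empty.
\item Problem \eqref{eq:prob} has a compact feasible set.
\item Every $A_i$ has rank $m$.
\end{enumerate}
\end{assumption}

\subsection{Problem Transformation}

Each local constraint has a barrier $B_i^j$, which is convex and $C^2$ on $\Xo_i$ and tends to $+\infty$ as $g_i^j$ tends to $0$ from below. Examples are the logarithmic barrier $-\log(-g_i^j)$ and the inverse barrier $-1/g_i^j$. For $c>0$, put $F_i=f_i+c\sum_jB_i^j$ and $B(\x)=\sum_{i,j}B_i^j(x_i)$. The transformed problem is
\begin{equation}\label{eq:barrier}
\underset{\x\in\D}{\operatorname{minimize}}\quad F(\x):=\sum_{i\in\V}F_i(x_i)=f(\x)+cB(\x),
\end{equation}
with optimal value $F^\star$. Points of $\D$ are feasible to \eqref{eq:prob}, so $\D$ is bounded.

\section{Algorithm}\label{sec:algorithm}

In DRRA, node $i$ keeps a decision $x_i$ and a share $y_i\in\R^m$ of the resources. A group $S\subseteq\V$ that pools its shares faces the problem
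\begin{equation*}
P(S,\y):\quad
\begin{aligned}
\underset{z_j\in\Xo_j,\ j\in S}{\operatorname{minimize}}\quad & \sum_{j\in S}F_j(z_j)\\
\operatorname{subject~to}\quad & \sum_{j\in S}A_jz_j\preceq\sum_{j\in S}y_j.
\end{aligned}
\end{equation*}

The algorithm starts from given shares $\y^0$ that are \emph{feasible}, meaning that $\sum_iy_i^0=b$ and every $P(\{i\},\y^0)$ has a feasible point. Node $i$ takes $x_i^0$ to be a solution of $P(\{i\},\y^0)$.

At iteration $k\ge0$, a random set $U_k\subseteq\V$ is drawn such that the sets $\Nb_i$, $i\in U_k$, are pairwise disjoint. Each $i\in U_k$ takes any solution $(x_j^{k+1})_{j\in\Nb_i}$ of $P(\Nb_i,\y^k)$ and spreads the unused resources evenly: for $j\in\Nb_i$,
\begin{equation}\label{eq:update}
y_j^{k+1}=A_jx_j^{k+1}+\frac{1}{|\Nb_i|}\sum_{\ell\in\Nb_i}\big(y_\ell^k-A_\ell x_\ell^{k+1}\big).
\end{equation}
Nodes outside these neighborhoods keep their values.

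\section{Convergence Analysis}\label{sec:analysis}

\subsection{Main Result}

Let $\mathcal{F}^k$ be the history of the algorithm up to and including $(\x^k,\y^k)$. If ties between solutions are broken by a fixed rule, this is the information in $U_0,\ldots,U_{k-1}$.

\begin{assumption}\label{asm:select}
There is $\tilde p>0$ such that $\Pr(i\in U_k\mid\mathcal{F}^k)\ge\tilde p$ for all $i\in\V$ and $k\ge0$.
\end{assumption}

The following is Theorem~1 of \cite{Wu21}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{asm:prob}--\ref{asm:select} hold and let $\y^0$ be feasible. Then DRRA is well defined and every $\x^k$ is feasible to \eqref{eq:prob} and \eqref{eq:barrier}. Moreover:
\begin{enumerate}
\item $F(\x^k)\to F^\star$ with probability $1$.
\item For each $\epsilon>0$ there is $\bar c>0$ such that, for all $c\in(0,\bar c]$, with probability $1$,
\[
\limsup_{k\to\infty}f(\x^k)\le f^\star+\epsilon .
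\]
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Section \ref{ssec:proof}.
\end{proof}

Two points are stated here in the form in which the proof in \cite{Wu21} treats them. The probability in Assumption \ref{asm:select} is conditional on the past, and part 2) has an upper limit where \cite{Wu21} prints a limit. Appendix \ref{app:statement} shows that the theorem would otherwise be false. It also shows that the limit does exist for the logarithmic and inverse barriers. That appendix is not needed for the proof.

\subsection{Proof of Theorem \ref{thm:main}}\label{ssec:proof}

The hypotheses of the theorem are in force throughout. Call $(\x,\y)$ a \emph{state} if
\[
\x\in\Xo,\qquad A_ix_i\preceq y_i\ \ \forall i\in\V,\qquad \sum_{i\in\V}y_i=b .
\]
Summing over $i$ shows that $\x\in\D$ for every state. The first lemma therefore gives the feasibility claim.

\begin{lemma}\label{lem:basic}
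\begin{enumerate}[(i)]
\item $B$ is bounded below on $\D$, and the sets $\{\x\in\D:F(\x)\le\alpha\}$, $\alpha\in\R$, are compact.
\item DRRA is well defined, every $(\x^k,\y^k)$ is a state, and no update increases the total cost of its neighborhood.
\end{enumerate}
\end{lemma}
\begin{proof}
Given in Appendix \ref{app:basic}.
\end{proof}

By (i), we may fix a minimizer $\x^\star$ of \eqref{eq:barrier}. By (ii), the gap $\Delta_k=F(\x^k)-F^\star\ge0$ is non-increasing. The key step is to split $\x^\star-\x$ into $n$ moves, where the $i$th move involves only $\Nb_i$ and consumes no more than node $i$ has left unused.

\begin{lemma}\label{lem:split}
There are vectors $\h^1,\ldots,\h^n$, depending affinely on the state $(\x,\y)$, such that $h^i_j=0$ for $j\notin\Nb_i$ and
\begin{equation}\label{eq:split}
\sum_{i\in\V}\h^i=\x^\star-\x,\qquad A\h^i\preceq y_i-A_ix_i\ \ \forall i\in\V .
\end{equation}
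\end{lemma}
\begin{proof}
Given in Appendix \ref{app:split}.
\end{proof}

By convexity, one of these moves has slope at most $-\Delta_k/n$ at $\x^k$. A short step along it gives the following bound.

\begin{lemma}\label{lem:descent}
There are a constant $\kappa>0$ and nodes $i_k$, each determined by $(\x^k,\y^k)$, such that for all $k\ge0$,
\begin{equation}\label{eq:descent}
\Delta_{k+1}\le\Delta_k-\kappa\Delta_k^2\,\mathbf{1}\{i_k\in U_k\}.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix \ref{app:descent}.
\end{proof}

Since $\mathcal{F}^k$ determines $i_k$ and $\Delta_k$, Assumption \ref{asm:select} and \eqref{eq:descent} give
\begin{equation}\label{eq:expected}
E[\Delta_{k+1}]\le E[\Delta_k]-\kappa\tilde p\,E[\Delta_k^2].
\end{equation}
Summing over $k$ yields $E[\sum_k\Delta_k^2]\le\Delta_0/(\kappa\tilde p)$. Hence, with probability $1$, the series converges and $\Delta_k\to0$. This proves part 1).

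Part 2) is the usual barrier estimate, as in \cite{Bertsekas99,Wu21}. Moving slightly from a minimizer of \eqref{eq:prob} towards a point of $\D$ gives, by convexity, some $\x'\in\D$ with $f(\x')\le f^\star+\epsilon/2$. By Lemma \ref{lem:basic}(i), there is $\bar c>0$ with $\bar c\,(B(\x')-\inf_{\D}B)\le\epsilon/2$. For $c\le\bar c$, the inequality $F(\x^k)\le F(\x')+\Delta_k$ gives
\begin{align*}
f(\x^k)&\le f(\x')+c\big(B(\x')-B(\x^k)\big)+\Delta_k\\
&\le f^\star+\epsilon+\Delta_k .
\end{align*}
Part 1) now completes the proof of the theorem.

\medskip
\emph{Remark (rate).} Put $a_k=E[\Delta_k]$. Since $E[\Delta_k^2]\ge a_k^2\ge a_ka_{k+1}$, \eqref{eq:expected} gives $1/a_{k+1}\ge1/a_k+\kappa\tilde p$ whenever $a_{k+1}>0$. Thus $E[F(\x^k)]-F^\star\le1/(\kappa\tilde pk)$ for $k\ge1$. The constant $\kappa$ depends on the problem data, $c$, and $\y^0$. No rate is given in \cite{Wu21}.

\section{Conclusion}\label{sec:conclusion}

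We have proved the convergence theorem for DRRA by comparing an update with one explicit feasible move. Connectivity and the rank condition serve only to construct the move, and the barrier leaves room to take a step along it. The resulting inequality gives both almost sure convergence and a rate.

\appendix

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

(i) The convex functions $f_i$ and $B_i^j$ lie above their tangent planes at a point of $\D$, so they are bounded below on the bounded set $\D$. On $\{\x\in\D:F(\x)\le\alpha\}$, each $B_i^j$ is therefore also bounded above. Hence no limit point of this set has $g_i^j(x_i)=0$. Every limit point thus lies in $\D$, where $F$ is continuous, so the set is closed as well as bounded.

(ii) Let $(\x,\y)$ be a state. A feasible point of $P(S,\y)$, completed by the blocks $x_j$, $j\notin S$, lies in $\D$. So $P(S,\y)$ amounts to minimizing $F$ over the intersection of $\D$ with a closed set containing $\x$. By (i) it has a solution, whose cost is at most $\sum_{j\in S}F_j(x_j)$.

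Feasibility of $\y^0$ means that some $(\x,\y^0)$ is a state. Hence $\x^0$ exists, and $(\x^0,\y^0)$ is a state. The rule \eqref{eq:update} preserves the total share of $\Nb_i$, and its last term is $\succeq0$. Since the updated neighborhoods are disjoint, each iteration takes a state to a state.

\subsection{Proof of Lemma \ref{lem:split}}\label{app:split}

Let $\sigma=(b-A\x^\star)/n\succeq0$. The vectors $y_i-A_ix_i^\star-\sigma$ sum to zero, and the range of the Laplacian of a connected graph consists of all vectors with zero sum. Applying the pseudoinverse of the Laplacian to each of the $m$ coordinates therefore gives $q_1,\ldots,q_n\in\R^m$, affine in $\y$, with
\[
\sum_{j\in\N_i}(q_i-q_j)=y_i-A_ix_i^\star-\sigma\qquad\forall i\in\V .
\]
By Assumption \ref{asm:prob}(d), there are matrices $R_j$ with $A_jR_j=I$. Define
\begin{equation*}
h^i_j=\begin{cases}
x_i^\star-x_i-R_i\sum_{\ell\in\N_i}q_\ell, & j=i,\\
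R_jq_i, & j\in\N_i,\\
0, & \text{otherwise.}
\end{cases}
\end{equation*}
In block $j$ of $\sum_i\h^i$, the terms $R_jq_i$, $i\in\N_j$, cancel the last term of $h^j_j$ and leave $x_j^\star-x_j$. Also,
\begin{align*}
A\h^i&=A_i(x_i^\star-x_i)+\sum_{j\in\N_i}(q_i-q_j)\\
&=y_i-A_ix_i-\sigma\ \preceq\ y_i-A_ix_i .
\end{align*}

\subsection{Proof of Lemma \ref{lem:descent}}\label{app:descent}

Let $Z$ be the set of states with $F(\x)\le F(\x^0)$. It contains all iterates, and it is not random because $\y^0$ determines $F(\x^0)$. It is compact by Lemma \ref{lem:basic}(i), since every state satisfies $0\preceq y_i-A_ix_i\preceq b-A\x$. The $\h^i$ are continuous on $Z$ and $\Xo$ is open. Hence, for some $\tau\in(0,1]$, the points $\x+t\h^i$ with $(\x,\y)\in Z$, $i\in\V$, and $t\in[0,\tau]$ form a compact subset of $\Xo$. The Hessian of $F$ is bounded there, so Taylor's theorem gives a constant $M$ such that, at all these points,
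\begin{equation}\label{eq:taylor}
F(\x+t\h^i)\le F(\x)+t\nabla F(\x)^T\h^i+Mt^2 .
\end{equation}
Enlarge $M$ so that $M>\Delta_0/(2n\tau)$.

Now take $(\x,\y)=(\x^k,\y^k)$. By \eqref{eq:split} and convexity,
\[
\sum_{i\in\V}\nabla F(\x)^T\h^i=\nabla F(\x)^T(\x^\star-\x)\le-\Delta_k .
\]
Let $i=i_k$ be the first node with $\nabla F(\x)^T\h^i\le-\Delta_k/n$, and let $t=\Delta_k/(2nM)\le\tau$. By \eqref{eq:split} and $0\le t\le1$,
\[
\sum_{j\in\Nb_i}A_j(x_j+th^i_j)\preceq y_i+\sum_{j\in\N_i}A_jx_j\preceq\sum_{j\in\Nb_i}y_j ,
\]
so $(x_j+th^i_j)_{j\in\Nb_i}$ is feasible to $P(\Nb_i,\y)$. If $i\in U_k$, then node $i$ solves this problem, while the cost outside $\Nb_i$ does not increase. By \eqref{eq:taylor},
\[
F(\x^{k+1})\le F(\x+t\h^i)\le F(\x^k)-\frac{\Delta_k^2}{4n^2M}.
\]
If $i\notin U_k$, we still have $\Delta_{k+1}\le\Delta_k$. This proves \eqref{eq:descent} with $\kappa=1/(4n^2M)$.

\subsection{Remarks on the Statement of Theorem \ref{thm:main}}\label{app:statement}

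\subsubsection{Conditioning is necessary}
Take a path with four nodes, the constraint $\sum_ix_i=0$, $f_i(u)=u^2$, $g_i^1(u)=u^2-1$, the logarithmic barrier, and $\y^0=(\frac12,\frac12,-\frac12,-\frac12)$. Draw one node uniformly at random and select it at every iteration. Then $\Pr(i\in U_k)=1/4$ for all $i$ and $k$. However, some node is never updated, so $F(\x^k)\ge1/4>0=F^\star$ for all $k$.

\subsubsection{When $f(\x^k)$ has a limit}
Let $\mathcal{S}_c$ be the optimal set of \eqref{eq:barrier}. The iterates stay in a compact subset of $\D$, and by part 1) their cluster points lie in $\mathcal{S}_c$ with probability $1$. As $f=F-cB$, the limit exists whenever $B$ is constant on $\mathcal{S}_c$.

This holds for every $c$ if each barrier has the form $\psi\circ g_i^j$ with $\psi$ increasing and strictly convex, as the logarithmic and inverse barriers do. Indeed, $F$ is constant on a segment in $\mathcal{S}_c$, so each of its convex summands is affine there. If $g_i^j$ differed at the two endpoints, then $\psi\circ g_i^j$ would lie strictly below its chord at the midpoint. Hence each $B_i^j$ has equal values at the endpoints.

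For arbitrary barriers, it holds for all but countably many $c$. If $\x\in\mathcal{S}_c$ and $\x'\in\mathcal{S}_{c'}$ with $c<c'$, adding the two optimality inequalities gives $B(\x')\le B(\x)$. The open intervals $(\min_{\mathcal{S}_c}B,\max_{\mathcal{S}_c}B)$ are therefore pairwise disjoint, and only countably many are non-empty.

\subsubsection{The limit can fail for arbitrarily small $c$}
For $|u|<1$, put $w=1/(1-|u|)$ and define $\beta$ by $\beta(0)=\beta'(0)=0$ and $\beta''(u)=w^3\max\{\sin w,0\}$. Then $\beta$ is even, convex, and $C^2$. As $u\uparrow1$, the derivative $\beta'(u)=\int_1^w v\max\{\sin v,0\}\,dv$ grows like $w^2$, so $\beta(u)\to\infty$. Thus $\beta$ is a barrier for $u^2-1\le0$. It is affine on each interval $J_\ell=\{u\in(0,1):(2\ell-1)\pi\le w\le2\ell\pi\}$, $\ell\ge1$, with slope $s_\ell\to\infty$.

Take two adjacent nodes with this local constraint and barrier, the coupling $x_1+x_2=0$, $f_1(u)=-u$, $f_2=0$, and $\y^0=0$. Then $F(u,-u)=-u+2c\beta(u)$, which for $c=1/(2s_\ell)$ is minimized by every $u\in J_\ell$. Select the updating node by independent fair coin tosses. Each update solves the whole problem, so node $1$ may always return the left endpoint of $J_\ell$ and node $2$ the right one. With probability $1$, $f(\x^k)$ then takes two different values infinitely often.

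\begin{thebibliography}{9}

\bibitem{Wu21}
X.~Wu, S.~Magn\'usson, and M.~Johansson, ``A new family of feasible methods for distributed resource allocation,'' arXiv:2103.15207, 2021.

\bibitem{Wu22}
X.~Wu, S.~Magn\'usson, and M.~Johansson, ``Distributed safe resource allocation using barrier functions,'' arXiv:2207.06009, 2022.

\bibitem{Necoara15}
I.~Necoara, Yu.~Nesterov, and F.~Glineur, ``Random block coordinate descent methods for linearly constrained optimization over networks,'' arXiv:1504.06340, 2015.

\bibitem{Reddi14}
S.~J. Reddi, A.~Hefny, C.~Downey, A.~Dubey, and S.~Sra, ``Large-scale randomized-coordinate descent methods with non-separable linear constraints,'' arXiv:1409.2617, 2014.

\bibitem{Jiang25}
B.~Jiang, J.~Park, and J.~Xu, ``Randomized subspace correction methods for convex optimization,'' arXiv:2507.01415, 2025.

\bibitem{Tai02}
X.-C. Tai and J.~Xu, ``Global and uniform convergence of subspace correction methods for some convex optimization problems,'' \emph{Mathematics of Computation}, vol.~71, pp.~105--124, 2002.

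\bibitem{Bertsekas99}
D.~P. Bertsekas, \emph{Nonlinear Programming}, 2nd~ed. Athena Scientific, 1999.

\end{thebibliography}

\end{document}
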